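# A one-agent derivation of the effective equations of noisy, self-averaging Minority Games with real market histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coolen's generating functional analysis describes the on-line Minority Game with real market histories by two coupled effective processes, one for an agent and one for the overall bid. We derive both from an exact formula for the law of one agent given the rest of the market. Girsanov's theorem gives the agent equation, and Gaussian integration by parts gives the bid equation. The proof is rigorous and allows any causal history rule. It requires Gaussian noise, however weak, in the external bid, and a smooth mean decision function. It assumes that volatility and history recurrence are bounded and that two bid kernels self-average. The bid equation is proved for one-step conditional laws, at all but a vanishing fraction of the steps. The noise-free game is not covered.

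## 1. Introduction

In the Minority Game (MG) [1], a version of the El Farol problem [2], many agents use public information to try to end up on the less popular side of a market. If this information is replaced by random data [3], the game is Markovian, and its dynamics can be solved with generating functionals [4, 5]. Real histories do change the behaviour of the game [6]. Their dynamical theory is due to Coolen [7], who found an effective agent process coupled to an effective bid process. His derivation applies a formal saddle-point argument to a complex path integral over six two-time kernels. It is reused in [8], and we know of no other.

Similar equations have been proved for learning algorithms [9–12]. To our knowledge these results do not cover the MG's main difficulty, which is that the look-up table entry used at each step depends discontinuously on earlier bids. Removing one agent can flip the sign of a bid and so alter all later histories. This obstructs any comparison of trajectories with and without that agent.

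We instead hold the bid trajectory fixed and ask how one agent changes its *probability*. With noise in the external bid, the answer is an explicit product, whatever the history rule. Its limit is a Girsanov weight, which produces the effective agent. Since the overall bid is a sum over exchangeable agents, the same product also yields the bid equation. No conjugate order parameters, saddle points or second cavity argument are needed.

The result falls short of the formal claim of [7] in three respects.

1. The bid noise must be positive and the mean decision function smooth. Arbitrarily weak Gaussian noise in bids and decisions suffices, but we do not show that removing it commutes with $N\to\infty$.
2. We assume that volatility and history recurrence stay bounded, and that the two bid kernels have deterministic continuous limits. These properties are not proved in [7] either, which presupposes a continuous-time limit with a single dominant saddle point.
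3. The real bids are shown to obey the effective recursion with vanishing average error per step. The kernels are averages over these bids. We do not show that running the recursion with no error gives the same averages.

Tagging one particle is the idea of the cavity method [13]. Girsanov's theorem was applied to spin-glass dynamics in [14]. Our passage to the limit follows Le Cam's third lemma [15], a mechanism used for static cavity problems in [16]. Writing a response as a correlation with noise is the Furutsu–Novikov formula [17], and our last step is Stein's method [18].

Section 2 gives the definitions. Section 3 treats the agent, and section 4 treats the bid and states the theorem. The appendices prove three convergence lemmas. The approximate stationary solutions in the second part of [7] are not considered.

## 2. Definitions

### 2.1. The game with valuation and bid perturbations

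We use the two-strategy game with Gaussian look-up tables analysed in [7]. There are $N$ agents and $p=\alpha N$ histories $\lambda$, and

$$q_i(\ell+1)=q_i(\ell)+\theta_i(\ell)-\tilde\eta\,X_{i\lambda(\ell)}A(\ell),\tag{1}$$

$$A(\ell)=A_e(\ell)+\epsilon w_\ell+\Omega_{\lambda(\ell)}+\sum_iX_{i\lambda(\ell)}s_i(\ell).\tag{2}$$

The variables $X_{i\lambda}=\xi^i_\lambda/\sqrt N$, $\Omega_\lambda$ and $w_\ell$ are centred Gaussians with variances $1/(2N)$, $1/2$ and $1$. The external bid is $A_e(\ell)+\epsilon w_\ell$, with $A_e$ deterministic and $\epsilon>0$ fixed. The $q_i(0)$ have a common law $p_0$.

The decisions are $s_i(\ell)=\sigma[q_i(\ell),z_i(\ell)]\in\{-1,1\}$, with identically distributed noise $z_i(\ell)$. We require the mean decision $\sigma[q]=E\,\sigma[q,z]$ to have bounded continuous first and second derivatives. This holds for $\mathrm{sgn}[q+Tz]$ with Gaussian $z$ and any $T>0$.

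Let $Z$ denote the fake history variables, together with any bids preceding the game. The variables $X_{i\lambda},\Omega_\lambda,w_\ell,q_i(0),z_i(\ell)$ and the collection $Z$ are mutually independent. Let $\mathcal F_\ell$ be generated by $Z$ and $A(0),\dots,A(\ell-1)$. We require only that $\lambda(\ell)$ be $\mathcal F_\ell$-measurable. This includes the strings

$$\lambda(\ell)=\big(\mathrm{sgn}[(1-\zeta)A(\ell-m)+\zeta Z(\ell,m)]\big)_{m=1}^M,\qquad 2^M=p,$$

of [7], for all $\zeta\in[0,1]$ and both types of fake history.

Each step lasts $\delta=\tilde\eta/(2p)$. Put $\ell_t=\lceil t/\delta\rceil$, fix a horizon $t_{\max}$, and let step indices run from $0$ to $L-1$, where $L=\ell_{t_{\max}}$. Except when differentiating with respect to them, we take $\theta_i(\ell)=\Theta((\ell+1)\delta)-\Theta(\ell\delta)$, where $\Theta(t)=\int_0^t\tilde\theta$ and $\tilde\theta$ is bounded.

The law $P$ and expectation $E$ include the disorder. Constants $c$ do not depend on $N$, which is always taken large.

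### 2.2. Bid kernels and assumptions

Put $W_{\ell k}=\mathbf 1\{\lambda(\ell)=\lambda(k)\}$ and $n_\ell=\sum_kW_{\ell k}$. The kernels $\Sigma$ and $R$ of [7] contain delta functions, so we use their double time integrals. The empirical versions are

$$\mathsf S_N(t,t')=\tilde\eta\delta\sum_{\ell<\ell_t,\,k<\ell_{t'}}W_{\ell k}A(\ell)A(k),\qquad \mathsf R_N(t,t')=\frac\delta\epsilon\sum_{\ell<\ell_t,\,k<\ell_{t'}}W_{\ell k}A(\ell)w_k .$$

We make two assumptions.

**(H1)** History recurrence and volatility are bounded: $E\sum_\ell[n_\ell+A(\ell)^2]=O(N)$.

**(H2)** The kernels self-average: there are deterministic continuous functions $\mathsf S,\mathsf R$ on $[0,t_{\max}]^2$ with $E\sup|\mathsf S_N-\mathsf S|+E\sup|\mathsf R_N-\mathsf R|\to0$.

Shifting $w_k$ shows that $\partial E[F]/\partial A_e(k)=E[Fw_k]/\epsilon$ for measurable $F(A,Z)$ of polynomial growth in $A$. Hence

$$\mathsf S(t,t')=\lim_{N\to\infty}\tilde\eta\delta\sum E[W_{\ell k}A(\ell)A(k)],\qquad \mathsf R(t,t')=\lim_{N\to\infty}\delta\sum\frac{\partial E[W_{\ell k}A(\ell)]}{\partial A_e(k)},\tag{3}$$

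with the same ranges of summation. These are the integrated forms of the expressions for $\Sigma$ and $R$ in [7]. The derivatives with $k>\ell$ vanish, so $\mathsf R(t,t')=\mathsf R(t,t)$ for $t'\ge t$.

## 3. The law of one agent given the market

### 3.1. An exact formula

Tag agent 1, drop its index, and put

$$x_\ell=X_{\lambda(\ell)}/\epsilon,\qquad v_\ell=w_\ell+x_\ell s(\ell),\qquad b_\ell=x_\ell v_\ell,\qquad x_*=\max_\lambda|X_\lambda|/\epsilon .$$

The noise and the tagged agent enter (2) only through $\epsilon v_\ell$. Let $\mathcal E$ be generated by $v$, $Z$, $\Omega$, and the tables, initial values and decision noise of the other agents. By induction on $\ell$, it determines all bids and histories.

Let $Q$ be the law under which $v$, instead of $w$, is the independent standard Gaussian sequence. Given the past and $s(\ell)$, the variable $v_\ell$ has mean $x_\ell s(\ell)$ under $P$ and mean zero under $Q$. Therefore

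$$\frac{dP}{dQ}=\Lambda=\prod_\ell e^{s(\ell)b_\ell-x_\ell^2/2},\qquad E[F\mid\mathcal E]=\frac{\langle\Lambda F\rangle}{\langle\Lambda\rangle},\tag{4}$$

where $\langle\cdot\rangle=E_Q[\,\cdot\mid\mathcal E]$.

Under $Q$, the tagged agent's table, initial value and decision noise are independent of $\mathcal E$. So $\langle\cdot\rangle$ averages over them with *all bids and histories held fixed*. At fixed bids the path $q$ does not depend on the agent's decisions. Averaging over these turns $\Lambda$ into

$$\bar\Lambda=\prod_\ell e^{-x_\ell^2/2}g_\ell,\qquad g_\ell=\cosh b_\ell+\sigma_\ell\sinh b_\ell,$$

where $\sigma_\ell=\sigma[q(\ell)]$. With $\sigma'_\ell=\sigma'[q(\ell)]$, we also define

$$\rho_\ell=\frac{\partial\log\bar\Lambda}{\partial q(\ell)}=\frac{\sigma'_\ell\sinh b_\ell}{g_\ell},\qquad\Gamma_N(t)=\sum_{\ell<\ell_t}\rho_\ell .$$

### 3.2. The effective agent

Consider the two sums

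$$U_N(t)=-\tilde\eta\sum_{\ell<\ell_t}X_{\lambda(\ell)}A(\ell),\qquad B_N(t)=\sum_{\ell<\ell_t}b_\ell .$$

By (1), $q(\ell_t)=q(0)+\Theta(\ell_t\delta)+U_N(t)$. Both sums are linear in the agent's table, so under $\langle\cdot\rangle$ they are exactly jointly Gaussian. With $\gamma=\alpha/(\tilde\eta\epsilon^2)$ and sums over $\ell<\ell_t$, $k<\ell_{t'}$, their covariances are

$$\begin{aligned}\langle U_N(t)U_N(t')\rangle&=\alpha\mathsf S_N(t,t'),\\ \langle U_N(t)B_N(t')\rangle&=-\frac{\alpha\delta}\epsilon\sum W_{\ell k}A(\ell)v_k,\\ \langle B_N(t)B_N(t')\rangle&=\gamma\delta\sum W_{\ell k}v_\ell v_k .\end{aligned}\tag{5}$$

**Lemma 1** (Appendix A). *These converge in $Q$-probability to $\alpha\mathsf S(t,t')$, $-\alpha\mathsf R(t,t')$ and $\gamma\min(t,t')$.*

Let $(U,B)$ be centred Gaussian with the limiting covariances, independent of $q(0)$. Then $B$ is a Brownian motion of variance $\gamma t$. Projecting $U(t)$ on the linear span of $B$ gives

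$$U(t)=V(t)-\frac\alpha\gamma\int r(t,u)\,dB(u),\qquad\mathsf R(t,t')=\int_0^{t'}r(t,u)\,du,\tag{6}$$

with $V$ independent of $B$ and $\sup_t\int r(t,u)^2du<\infty$. By the remark after (3), $r(t,u)=0$ for $u>t$.

Thus $q_\star(t)=q(0)+\Theta(t)+U(t)$ is adapted to the filtration of $B$, enlarged at time zero by $q(0)$ and $V$. It is continuous in probability, and we take a progressively measurable version. Define

$$\Lambda_\star=\exp\Big(\int_0^{t_{\max}}\sigma[q_\star]\,dB-\frac\gamma2\int_0^{t_{\max}}\sigma[q_\star]^2du\Big),$$

$$\tilde B(t)=B(t)-\gamma\int_0^t\sigma[q_\star]\,du,\qquad\Gamma(t)=\int_0^t\sigma'[q_\star]\,d\tilde B .$$

Since $\sigma$ is bounded, $\Lambda_\star$ has mean one. Write $\langle\cdot\rangle_\star$ for the average weighted by $\Lambda_\star$.

**Lemma 2** (Appendix B). *Under $P$, the finite-dimensional laws of $(q(\ell_t),\Gamma_N(t))$ given $\mathcal E$ converge weakly, in probability, to those of $(q_\star(t),\Gamma(t))$ under $\langle\cdot\rangle_\star$.*

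By Girsanov's theorem, the weighted law of $(q(0),V,\tilde B)$ equals the unweighted law of $(q(0),V,B)$. Substituting $dB=d\tilde B+\gamma\sigma[q_\star]du$ in (6) gives

$$q_\star(t)=q(0)+\Theta(t)-\alpha\int_0^tr(t,u)\,\sigma[q_\star(u)]\,du+\sqrt\alpha\,Y(t).\tag{7}$$

Here $\sqrt\alpha\,Y=V-(\alpha/\gamma)\int r\,d\tilde B$. Under $\langle\cdot\rangle_\star$, the process $Y$ is therefore centred Gaussian with covariance $\mathsf S$, and independent of $q(0)$. This is the effective agent equation. As $\sigma$ is bounded and Lipschitz, Cauchy–Schwarz and Picard iteration show that its solution is unique.

### 3.3. Correlation and response

Let $C(t,t')=\langle\sigma[q_\star(t)]\sigma[q_\star(t')]\rangle_\star$. Let $G(t,t')$ be the response of $\langle\sigma[q_\star(t)]\rangle_\star$ to an impulse in $\tilde\theta$ at time $t'$. That is, we add $a\mathbf 1\{u>t'\}$ to $\Theta(u)$ in (7) and differentiate at $a=0$.

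The weighted representation of (7) holds for every bounded measurable $\Theta$. Since $\sigma,\sigma',\sigma''$ are bounded, we may differentiate it under the expectation:

$$G(t,t')=\Big\langle\mathbf 1\{t'<t\}\,\sigma'[q_\star(t)]+\sigma[q_\star(t)]\big(\Gamma(t_{\max})-\Gamma(t')\big)\Big\rangle_\star .\tag{8}$$

This vanishes for $t'\ge t$, because $\Gamma$ is a martingale under the weighted law.

Write $G_{jk}=G(j\delta,k\delta)$. Write $C_{jk}=C(j\delta,k\delta)$ for $j\ne k$, and $C_{jj}=1$. The corresponding finite-$N$ quantities are

$$\hat C_{jk}=E[s(j)s(k)\mid\mathcal E],\qquad\hat G_{jk}=\frac1{\langle\Lambda\rangle}\frac{\partial\langle\Lambda s(j)\rangle}{\partial\theta_1(k)} .$$

**Lemma 3** (Appendix C). *The error*

$$\Delta=\max_{j,k}\big(|\hat C_{jk}-C_{jk}|+|\hat G_{jk}-G_{jk}|\big)+E[x_*\mid\mathcal E]$$

*tends to zero in $L^2(P)$. Its norm stays uniformly bounded if the game is stopped at any earlier step.*

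## 4. The resulting theory

### 4.1. The overall bid

For a given bid path, define

$$\phi_\ell=A(\ell)-A_e(\ell)+\frac{\tilde\eta}2\sum_{k<\ell}G_{\ell k}W_{\ell k}A(k),\qquad D_{\ell k}=\tfrac12(1+C_{\ell k})W_{\ell k}+\epsilon^2\mathbf 1\{\ell=k\}.\tag{9}$$

The matrix $D$ has one block for each history visited. Since $(C_{\ell k})$ is positive semidefinite, $D\ge\epsilon^2I$.

The entries of $D$ with indices at most $\ell$ are known before step $\ell$. The *effective bid process* draws $\phi_\ell$ from the centred Gaussian law with this covariance, conditioned on $\phi_0,\dots,\phi_{\ell-1}$, and then solves (9) for $A(\ell)$. This is the process of [7], with the external noise $\epsilon w_\ell$ absorbed into $\phi_\ell$.

Its path density is $\det(2\pi D)^{-1/2}\exp(-\frac12\phi\cdot D^{-1}\phi)$. At fixed $C$ and $G$, the logarithmic derivative of this density with respect to $A_e(j)$ is $(D^{-1}\phi)_j$. For the real bids, section 2.2 shows that the logarithmic derivative is

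$$y_j=E[w_j\mid\mathcal F_L]/\epsilon .$$

We compare the two by averaging (2) given $\mathcal F_L$.

In $\langle\Lambda s(j)X_{\lambda(j)}\rangle$, integrate by parts in $X_{\lambda(j)}$, which has variance $1/(2N)$. This variable acts in two ways at each step $k$ with $W_{jk}=1$. In $\log\Lambda$ it has derivative $(s(k)v_k-x_k)/\epsilon=s(k)w_k/\epsilon$. In the decision probabilities it appears through $\theta_1(k)-\tilde\eta X_{\lambda(k)}A(k)$. Dividing by $\langle\Lambda\rangle$ gives the exact identity

$$N\,E[X_{\lambda(j)}s(j)\mid\mathcal E]=\frac12\sum_kW_{jk}\Big(\frac1\epsilon E[s(j)s(k)w_k\mid\mathcal E]-\tilde\eta\,\hat G_{jk}A(k)\Big).\tag{10}$$

Now $w_k=v_k-x_ks(k)$, and $v_k$ is $\mathcal E$-measurable. So replacing $s(j)s(k)$ by $C_{jk}$ changes the expectation on the right by at most $\Delta(|v_k|+2)$. Replacing $\hat G_{jk}$ by $G_{jk}$ costs at most $\Delta$. By exchangeability of the agents, the left side averages given $\mathcal F_L$ to $E[\sum_iX_{i\lambda(j)}s_i(j)\mid\mathcal F_L]$.

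At fixed bids, decisions and $X$, the joint density depends on $\Omega_\lambda$ only through $\exp(-\Omega_\lambda^2-\frac12\sum_kw_k^2)$, with $w_k$ read off from (2). Its derivative in $\Omega_\lambda$ integrates to zero, so

$$E[\Omega_{\lambda(j)}\mid\mathcal F_L]=\frac12\sum_kW_{jk}y_k .$$

Finally, $E[\epsilon w_j\mid\mathcal F_L]=\epsilon^2y_j$. Adding the three contributions to (2) gives

$$\phi=Dy+e,\qquad|e_j|\le c\,E\Big[\Delta\sum_kW_{jk}\big(1+|v_k|+|A(k)|\big)\Bigm|\mathcal F_L\Big].$$

Put $H_j=\sum_kW_{jk}(1+v_k^2+A(k)^2)$. Inverting the block containing $j$, which has size $n_j$, we obtain

$$|y_j-(D^{-1}\phi)_j|\le c\,n_j\,E\big[\Delta\sqrt{H_j}\bigm|\mathcal F_L\big].\tag{11}$$

By (H1), the expected fraction of steps with $n_j>K$ is at most $c/K$. For the other steps,

$$E\sum_jH_j\mathbf 1\{n_j\le K\}\le K\,E\sum_k\big(1+v_k^2+A(k)^2\big)\le cKL.\tag{12}$$

Cauchy–Schwarz now gives

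$$\frac1L\sum_jE\min\big(1,|y_j-(D^{-1}\phi)_j|\big)\le\frac cK+cK^{3/2}\|\Delta\|_2.\tag{13}$$

Letting $N\to\infty$ and then $K\to\infty$ shows that the left side tends to zero.

### 4.2. The law of the next bid

Let $\mathrm{TV}_\ell$ be the total variation distance between the law of $A(\ell)$ given $\mathcal F_\ell$ and the law which the effective process prescribes from the same past.

Stop the game after step $\ell$, and form $y$ and $D$ for this shorter game. Let $\mu$ and $\tau^2\le1+\epsilon^2$ be the prescribed conditional mean and variance of $\phi_\ell$. The Gaussian conditioning formula says that

$$\psi:=(\phi_\ell-\mu)/\tau=\tau\,(D^{-1}\phi)_\ell .$$

We use Stein's bound [18, Theorem 3.3.1]. It states that the total variation distance of an integrable $\psi$ from a standard Gaussian is at most $\sup|E[f'(\psi)-\psi f(\psi)]|$, taken over $\|f\|_\infty\le\sqrt{\pi/2}$ and $\|f'\|_\infty\le2$.

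Integration by parts in $w_\ell$ gives $E[f'(\psi)\mid\mathcal F_\ell]=\tau E[f(\psi)y_\ell\mid\mathcal F_\ell]$. Hence

$$\mathrm{TV}_\ell\le c\,E\big[\,|y_\ell-(D^{-1}\phi)_\ell|\bigm|\mathcal F_\ell\big].$$

Apply (11) to the shorter game, writing $\Delta_\ell$ for its error. Now $n_\ell$ and $H_\ell$ count only steps $k\le\ell$. Estimate (12) still holds, since each $k$ is counted only by the first $K$ visits to its history. Thus

$$\frac1L\sum_\ell E\,\mathrm{TV}_\ell\le\frac cK+cK^{3/2}\Big(\frac1L\sum_\ell\|\Delta_\ell\|_2^2\Big)^{1/2}.\tag{14}$$

Assumptions (H1) and (H2) pass to every shorter horizon $t>0$. So by Lemma 3, $\|\Delta_{\ell_t-1}\|_2$ is bounded and tends to zero for each $t$. By dominated convergence the last average in (14) tends to zero. As $K$ is arbitrary, so does the left side.

### 4.3. Summary and interpretation

**Theorem.** *Consider the game (1), (2) with any causal history rule. Suppose that $\epsilon>0$, that $\sigma[q]$ has bounded continuous first and second derivatives, and that (H1) and (H2) hold. Then, as $N\to\infty$:*

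*(a) Any fixed number of paths $q_i(\ell_t)$ converge, in finite-dimensional distributions, to independent solutions of the effective agent equation (7), with kernels given by (3) and (6).*

*(b) The correlation and response functions converge to those of the effective agent. Uniformly in $j,k$,*

$$E[s_i(j)s_i(k)]-C_{jk}\to0,\qquad\frac{\partial E[s_i(j)]}{\partial\theta_i(k)}-G_{jk}\to0 .$$

*(c) The bids follow the effective process (9), in the sense that $L^{-1}\sum_\ell E\,\mathrm{TV}_\ell\to0$.*

*(d) The real and effective bid densities respond alike to $A_e$, in the sense that the left side of (13) tends to zero.*

*Proof.* Lemma 2 and (7) give (a) for one agent, conditionally on $\mathcal E$. Since $\mathcal E$ determines the other agents' paths, independence follows by exchangeability and induction.

The $Q$-law of the variables generating $\mathcal E$ does not depend on $\theta_1$. So the two finite-$N$ quantities in (b) are $E\hat C_{jk}$ and $E\hat G_{jk}$, and Lemma 3 applies. Parts (c) and (d) follow from (14) and (13). ∎

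To recover the notation of [7, section 4.2], put $R=\partial_t\partial_{t'}\mathsf R$, $\Sigma=\partial_t\partial_{t'}\mathsf S$ and $\eta=dY/dt$. Then (7) is the integrated form of

$$\frac{dq}{dt}=\tilde\theta(t)-\alpha\int_0^tR(t,t')\,\sigma[q(t')]\,dt'+\sqrt\alpha\,\eta(t),\qquad\langle\eta(t)\eta(t')\rangle_\star=\Sigma(t,t').$$

The agent supplies $C$ and $G$ to the bid equation (9), and the bids supply $R$ and $\Sigma$ through (3).

## 5. Discussion

Under the stated assumptions, both effective processes come from the single weight (4). The agent's retarded self-interaction is the Girsanov drift of this weight. The noise and memory terms of the bid are the two terms of the product rule in (10). Real histories need no separate treatment, because each one-agent average is taken at a fixed bid path.

The questions left open are whether (H1) and (H2) hold for the sign-string rule, whether its kernels are insensitive to the errors allowed in (c), and whether the noise can be removed before $N\to\infty$. The last needs a further idea, since (4) requires $\epsilon>0$.

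## Appendix A. Convergence of the covariances

Under $Q$, each $x_\ell$ is centred Gaussian with variance $\gamma\delta$, and $\sum s(\ell)b_\ell$ is a martingale. Hence $E_Q|\log\Lambda|\le c$, and every event $\mathcal H$ satisfies

$$Q(\mathcal H)\le e^KP(\mathcal H)+c/K .$$

So convergence and boundedness in probability pass from $P$ to $Q$. With (H2), this settles the first covariance in (5).

The following estimates hold in $Q$-probability. We have $x_*=O(\sqrt{\log N/N})$. Since $\max_\ell n_\ell^2\le\sum_\ell n_\ell$, (H1) gives $\sum_\ell n_\ell^2=O(N^{3/2})$. The second covariance differs from $-\alpha\mathsf R_N$ by at most

$$c\,\delta\,x_*\sum_\ell n_\ell|A(\ell)|=O(N^{-1/4}\sqrt{\log N}),$$

by Cauchy–Schwarz and (H1).

In the third covariance, the terms with $k=\ell$ tend to $\gamma\min(t,t')$ by the law of large numbers. The terms with $k<\ell$ form a martingale in $\ell$, because $W_{\ell k}$ is known before $v_\ell$ is drawn. Its predictable quadratic variation is at most $c\delta^2\max_kv_k^2\sum_\ell n_\ell^2\to0$, so it tends to zero in probability. The terms with $k>\ell$ are treated in the same way. This proves Lemma 1.

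## Appendix B. Convergence of the weight

We work under $Q$. The sum $\sum|b_\ell|^3$ has mean $O(N^{-1/2})$. For bounded $f$, the martingale $\sum f(q(\ell))(b_\ell^2-x_\ell^2)$ has variance $O(1/N)$. Taylor expansion in $b_\ell$ therefore gives, in probability,

$$\log\bar\Lambda=\sum_\ell\big(\sigma_\ell b_\ell-\tfrac12\sigma_\ell^2x_\ell^2\big)+o(1),\qquad\Gamma_N(t)=\sum_{\ell<\ell_t}\sigma'_\ell\big(b_\ell-\sigma_\ell x_\ell^2\big)+o(1).\tag{B.1}$$

Given $\mathcal E$, the sum $\sum_{\ell<\ell_t}x_\ell^2$ has mean $\gamma\delta\ell_t$ and variance at most $2\gamma^2\delta^2\sum n_\ell$. So it tends to $\gamma t$.

Fix a mesh $h$, and let $\ell^-$ be the last of $\ell_0,\ell_h,\ell_{2h},\dots$ not exceeding $\ell$. By (5) and (H2),

$$\omega=\max_\ell\big\langle(q(\ell)-q(\ell^-))^2\big\rangle$$

tends to zero in probability as $N\to\infty$ and then $h\to0$. For bounded Lipschitz $f$, put $d_\ell=f(q(\ell))-f(q(\ell^-))$. Orthogonality of martingale increments and Cauchy–Schwarz give

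$$E_Q\Big(\sum d_\ell b_\ell\Big)^2+E_Q\sum|d_\ell|x_\ell^2\le c\sum E_Q\big[|d_\ell|x_\ell^2\big]\le c\big(E_Q\min(1,\omega)\big)^{1/2}.$$

We may thus replace $q(\ell)$ by $q(\ell^-)$ in (B.1).

The resulting sums are continuous functions of $q(0)$ and finitely many values of $U_N$, $B_N$ and $\sum x_\ell^2$. By Lemma 1, their conditional laws converge to those of the Riemann sums for $\log\Lambda_\star$ and $\Gamma$. These converge to the integrals as $h\to0$, since $U$ is mean-square continuous. Hence the conditional finite-dimensional laws of $(q,\Gamma_N,\bar\Lambda)$ converge in $Q$-probability to the unweighted laws of $(q_\star,\Gamma,\Lambda_\star)$.

Both $\bar\Lambda$ and $\Lambda_\star$ are nonnegative with mean one, so $\bar\Lambda$ is uniformly integrable. For bounded continuous $F$ of finitely many values, it follows that

$$\langle\bar\Lambda\,F(q,\Gamma_N)\rangle\to\langle F(q_\star,\Gamma)\rangle_\star,\qquad\langle\bar\Lambda\rangle\to1$$

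in $Q$-probability. By uniform integrability the same holds in $P$-probability. With (4), this proves Lemma 2.

## Appendix C. Uniform convergence of correlation and response

We work under $P$. Given $\mathcal E$, the agent's table and $q(0)$, formula (4) makes its decisions independent, with means

$$m_j=(\sinh b_j+\sigma_j\cosh b_j)/g_j .$$

Their derivatives are $m'_j=\partial m_j/\partial q(j)=\sigma'_j/g_j^2$. Since $\theta_1(k)$ shifts every $q(\ell)$ with $\ell>k$,

$$\hat C_{jk}=E[m_jm_k\mid\mathcal E]\quad(j\ne k),\qquad\hat G_{jk}=E\Big[\mathbf 1\{k<j\}\,m'_j+m_j\sum_{\ell>k}\rho_\ell\Bigm|\mathcal E\Big].\tag{C.1}$$

Also $\hat C_{jj}=C_{jj}=1$.

*Moment bounds.* From $e^{-|b_j|}\le g_j\le e^{|b_j|}$ we get

$$|m_j-\sigma_j|+|m'_j-\sigma'_j|+|\rho_j|\le c\,|b_j|e^{2|b_j|}.\tag{C.2}$$

Moreover $\max_j|b_j|\le x_*\max_j|w_j|+x_*^2$. By Gaussian tail bounds, this maximum has bounded exponential moments of each fixed order. Both it and $x_*$ tend to zero in every $L^a$ with $a<\infty$.

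By exchangeability, for fixed $a$,

$$E|x_\ell|^a\le\epsilon^{-a}\,E\max_\lambda\frac1N\sum_i|X_{i\lambda}|^a=O(N^{-a/2}).$$

Here the expected maximum is at most the common mean plus the square root of the sum of the $p$ variances. It follows that $E\rho_\ell^4=O(N^{-2})$.

Given the disorder and the game before step $\ell$, the variable $v_\ell$ has density $e^{-x_\ell^2/2}g_\ell$ relative to a standard Gaussian. As $\sinh$ is odd, $\rho_\ell$ is a martingale difference. Burkholder's inequality gives

$$E\max_{n'\le n}\Big|\sum_{k\le\ell<k+n'}\rho_\ell\Big|^4\le c\,(n/N)^2.\tag{C.3}$$

By (C.1)–(C.3), $\Delta$ is bounded in $L^4$, uniformly over shorter games. It remains to show that $\Delta\to0$ in probability.

*Reduction to a grid.* By (C.2) and (C.3), we may replace $m,m'$ by $\sigma,\sigma'$ in (C.1), uniformly in $j,k$. We then move $j,k$ to the grid of Appendix B, leaving the indicator unchanged.

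Summing (C.3) over the grid intervals shows that the largest change in $\sum_{\ell>k}\rho_\ell$ is $O(h^{1/4})$ in $L^4$. For any $K$, the change $d_j$ in $\sigma_j$ or $\sigma'_j$ satisfies

$$\max_jE[d_j^2\mid\mathcal E]\le c\,\frac{K\omega+\langle\bar\Lambda\,\mathbf 1\{\bar\Lambda>K\}\rangle}{\langle\bar\Lambda\rangle}.$$

By Appendix B, this tends to zero in probability as $N\to\infty$, $h\to0$ and $K\to\infty$, in that order. Conditional Cauchy–Schwarz controls the products.

On the finite grid, Lemma 2 applies, with (C.3) allowing truncation of $\Gamma_N$. The limits are $C$ and the two averages in (8). Apart from the indicator, these are continuous in both times, so the convergence is uniform. This proves Lemma 3.
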